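\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Linear-quadratic games between graphon teams with private information and lagged interaction: Nash equilibria on arbitrary horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
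{\bf Abstract.} We consider linear-quadratic stochastic nonzero-sum differential games between graphon teams in which each team observes only its own population. A team must infer the state of its opponents from their effect on its own agents, and its actions in turn distort their inferences. We assume that the interaction between teams acts with a positive lag, that every control has a positive weight in every cost, and that the noise prevents exact observation of the opposing aggregates. The lag and the cross weights may be arbitrarily small. For zero initial states, we prove that a Nash equilibrium in linear strategies exists for every horizon, every coupling strength and all graphons, with arbitrary measurable deviations allowed. For coupling strengths outside a locally finite set, an affine equilibrium exists for every deterministic initial state. An example shows that this set can be nonempty. In the same example, the open-loop game in which both teams see all the noise has no equilibrium when the coupling is large. The main tool is an a priori estimate that runs forward in time and uses the fact that a team can imitate its own noise.
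\\ \ \\
{\bf 2020 Mathematics Subject Classification:} 91A15, 91A27, 49N10, 93E20.
\end{minipage}
\end{center}

\section{Introduction}
\qquad Fix a horizon $T>0$, an integer $n\geq2$ and a complete probability space. Write $\cH=L^2[0,1]$, and let $\one\in\cH$ be the constant function one. A graphon is a symmetric measurable function $[0,1]^2\to[-1,1]$, which we identify with its integral operator on $\cH$. The averaging operator is $\bar Mx=\langle x,\one\rangle\one$.

We consider $n$ teams, each consisting of a continuum of agents. The $\cH$-valued state $x^i$ and control $u^i$ of team $i$ satisfy
\begin{equation}\label{state}
dx^i_t=\Big\{A_ix^i_t+B_iu^i_t+D_iM_ix^i_t+\varepsilon\sum_{j\neq i}F_{ij}\bar Mx^j_{t-h}\Big\}dt+\sigma_i\,dW^i_t,\qquad x^i_0=\xi^i,
\end{equation}
with the convention $x^j_t=0$ for $t<0$. Here $M_i$ is a graphon, $A_i,B_i,D_i,F_{ij},\sigma_i,\varepsilon$ are real constants with $B_i\sigma_i\neq0$, and $\xi=(\xi^1,\dots,\xi^n)\in\cH^n$ is deterministic. The $W^i$ are independent $Q$-Wiener processes with trace class covariances $\bQ_i$. Team $i$ minimizes
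\begin{equation}\label{cost}
J^i=\frac12E\int_0^T\Big\{\bar Q_i\|(I-\Gamma_iM_i)x^i_t\|^2+\sum_{j=1}^nR_{ij}\|u^j_t\|^2\Big\}dt+\frac12\bar Q_{if}E\|x^i_T\|^2,
\end{equation}
where $\bar Q_i,\bar Q_{if}\geq0$ and $\Gamma_i\in\mathbb R$.

For $n=2$ and $h=0$ these are the dynamics and costs of Xu, Gou and Huang \cite{XGH}, who write the cross weights as $\varepsilon R_{12}$ and $\varepsilon R_{21}$. They construct a feedback equilibrium when $T$ or $\varepsilon$ is small. In that equilibrium, each team uses the whole state profile of the opposing population.

Here a team knows only the history of its own states and controls. Equivalently, it observes
\begin{equation}\label{obs}
y^i_t=x^i_t-\xi^i-\int_0^t(A_ix^i_s+B_iu^i_s+D_iM_ix^i_s)\,ds
=\varepsilon\sum_{j\ne i}F_{ij}\int_0^t\bar Mx^j_{s-h}\,ds+\sigma_iW^i_t .
\end{equation}
We make three assumptions.
\begin{itemize}
\item[(A1)] The lag $h$ is positive.
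\item[(A2)] $R_{ij}>0$ for all $i,j$.
\item[(A3)] $\one\in\operatorname{Ran}\bQ_i^{1/2}$ for all $i$.
\end{itemize}
Assumption (A3) says that the signal in \eqref{obs} has a finite signal-to-noise ratio. It holds, for example, if $\one$ is an eigenfunction of $\bQ_i$ with a positive eigenvalue.

A \emph{strategy} of team $i$ is a progressively measurable map $\phi^i:[0,T]\times C([0,T];\cH)\to\cH$ such that $\int_0^T\|\phi^i(t,\sigma_iW^i)\|^2dt<\infty$ almost surely. It prescribes the control $u^i_t=\phi^i(t,y^i)$. We show in Section 2 that every profile of strategies has a unique outcome, so its costs are well defined in $[0,\infty]$.

\begin{problem}\label{prob}
Find strategies $\phi=(\phi^1,\dots,\phi^n)$ with finite costs such that
\[
J^i(\phi)\leq J^i(\psi,\phi^{-i})
\]
for every $i$ and every strategy $\psi$ of team $i$. We call such a profile a Nash equilibrium under private information.
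\end{problem}

Games among large teams with restricted information have been studied in discrete time by Sanjari, Saldi and Y\"uksel \cite{SSY} and by Subramanian, Kumar and Mahajan \cite{SKM}. The difficulty of Problem \ref{prob} is older. Each team has to estimate the estimates of the others, as in Willman \cite{Willman}, Bagchi and Olsder \cite{BO} and Townsend \cite{Townsend}. Moreover, the quality of its signal depends on their strategies. Filtering, which runs forward in time, is therefore coupled with optimization, which runs backward.

Earlier work handles this coupling through additional structure. Ba\c sar \cite{Basar} lets the players share their observations after one period. Gupta et al.\ \cite{Gupta} assume that the beliefs based on common information do not depend on the strategies. Bonatti, Cisternas and Toikka \cite{BCT} prove existence in a symmetric oligopoly in which all learning comes from a public signal. Cisternas and Kolb \cite{CK} allow a private signal and prove existence under a bound on the horizon. Babichenko \cite{Bab} characterizes equilibria of continuous-time games with endogenous private signals by a fixed point problem for deterministic kernels. Our reduction in Section 2 is of the same kind as those in \cite{Willman,BO,Bab}. We know of no earlier theorem that solves such a fixed point problem for arbitrary horizons and couplings in a nonzero-sum game where all signals are private, endogenous and never shared.

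Our main result, Theorem \ref{main}, does this under (A1)--(A3). If $\xi=0$, Problem \ref{prob} has a linear solution for all values of the remaining parameters. If $\varepsilon$ avoids a locally finite set, it has an affine solution for every $\xi$. No smallness, symmetry or monotonicity is required.

The idea is as follows. A team can reproduce a shock of its own noise by using its control. Its optimality condition therefore bounds the effect of that shock on the \emph{entire future} of the game, in terms of the effects of the other shocks with which the team might confuse it. Because of the lag, those other shocks occurred at least $h$ earlier. Induction on the date of the shock then bounds all equilibria.

Section 2 rewrites the game in operator form and characterizes its affine equilibria. Section 3 contains the a priori estimate and the existence theorems, including one for finite-dimensional games with delayed noisy measurements. Section 4 gives an example, and Section 5 lists the questions left open.

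\section{Nash equilibrium under private information}
\qquad We first isolate the structure used in the proofs. Let $\mathcal E_i,\cH_i$ be real separable Hilbert spaces, and set
\[
\cN_i=L^2(0,T;\mathcal E_i),\quad \cU_i=L^2(0,T;\cH_i),\quad \cN=\bigoplus_i\cN_i,\quad \cU=\bigoplus_i\cU_i .
\]
On either direct sum, $\pi_i$ is the projection onto the $i$th summand and $\chi_t$ is multiplication by the indicator of $[0,t]$. Thus $\chi_t=0$ for $t\le0$ and $\chi_t=I$ for $t\ge T$. Operators between summands are extended by zero. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the Hilbert--Schmidt (HS) norm and inner product.

An operator $X$ is \emph{causal} if $\chi_tX=\chi_tX\chi_t$ for all $t$, and \emph{lagged} if $\chi_tX=\chi_tX\chi_{t-h}$ for all $t$. A product of a causal and a lagged operator, in either order, is lagged. If $X$ is lagged, then
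\begin{equation}\label{nil}
X^\ell=0,\qquad (I-X)^{-1}=\sum_{k<\ell}X^k,\qquad\text{where }\ell=\lceil T/h\rceil .
\end{equation}
For an HS operator with kernel $X(t,s)$, let $[X]_+$ have kernel $X(t,s)1_{s<t}$. This is the orthogonal projection onto the causal HS operators, and
\begin{equation}\label{tri}
X=[X]_++[X]_+^*\qquad\text{if }X=X^*.
\end{equation}

Consider data with the following properties.
\begin{itemize}
\item[(H1)] $\Sigma=\operatorname{diag}(\Sigma_i):\cN\to\cU$, where $\Sigma_i\in\mathcal L(\mathcal E_i,\cH_i)$ acts pointwise in time.
\item[(H2)] $C=\varepsilon C_0$, where $C_0:\cU\to\cN$ is HS and lagged, with $h>0$.
\item[(H3)] $H_i$ is a bounded operator from $\cU$ to a Hilbert space $\mathcal X_i$, and $H_i\Sigma$ and $H_i(I-\pi_i)$ are HS.
\item[(H4)] $\bR_i=\sum_jR_{ij}\pi_j$ on $\cU$, with all $R_{ij}>0$.
\end{itemize}
Let $\beta^i$ be independent cylindrical Brownian motions on $\mathcal E_i$, and fix $c\in\cN$ and $d_i\in\mathcal X_i$. In the \emph{operator game}, team $i$ chooses $u^i$ as a progressively measurable functional of $Y^i$, with values in $\cU_i$ almost surely under the law of $\beta^i$. The observations and costs are
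\begin{equation}\label{game}
\dot Y=\dot\beta+c+C(u+\Sigma\dot Y),\qquad
J^i=\tfrac12E\|z_i\|^2,\qquad z_i=\big(\bR_i^{1/2}u,\ d_i+H_i(u+\Sigma\dot Y)\big).
\end{equation}
The first equation is understood after integration in time. For an HS operator $X$, the symbol $X\dot Y$ denotes the stochastic integral of its kernel against $dY$. In particular, $E\|X\dot\beta\|^2=\|X\|_2^2$.

By (H2), the drift of $Y$ on $[kh,(k+1)h]$ is determined by $Y$ on $[0,kh]$. Hence \eqref{game} has a unique solution, constructed one interval at a time. The Cameron--Martin theorem, applied conditionally on each interval, shows that the laws of $Y$ and $\beta$ are equivalent. So strategies need only be defined almost everywhere, and $u\in\cU$ almost surely.

Problem \ref{prob} has this form. Take $\cH_i=\cH$ and $\mathcal E_i=\overline{\operatorname{Ran}}\,\bQ_i$, and write
\[
W^i=\bQ_i^{1/2}\beta^i,\qquad y^i=\sigma_i\bQ_i^{1/2}Y^i,\qquad \Sigma_i=B_i^{-1}\sigma_i\bQ_i^{1/2}.
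\]
By (A3), $\one=\sigma_i\bQ_i^{1/2}\gamma_i$ for some $\gamma_i\in\mathcal E_i$. Put $(G_iv)(t)=\int_0^te^{(t-s)(A_i+D_iM_i)}B_iv(s)\,ds$. Then
\[
x^i_t=e^{t(A_i+D_iM_i)}\xi^i+G_i(u^i+\Sigma_i\dot Y^i)(t),
\]
and \eqref{state}--\eqref{obs} become \eqref{game} with
\begin{equation}\label{ident}
\begin{split}
(C_0v)^i(t)&=1_{t\ge h}\,\gamma_i\sum_{j\neq i}F_{ij}\langle\one,(G_jv^j)(t-h)\rangle,\\
H_iv&=\big(\bar Q_i^{1/2}(I-\Gamma_iM_i)G_iv^i,\ \bar Q_{if}^{1/2}(G_iv^i)(T)\big).
\end{split}
\end{equation}
The vectors $c$ and $d_i$ are bounded linear functions of $\xi$. The kernel of $C_0$ is bounded and has rank at most $n$ at each point, which gives (H2). Finally, (H3) holds because $\bQ_i^{1/2}$ is HS and $H_i=H_i\pi_i$.

Let $\cV_i$ be the Hilbert space of causal HS operators $\cN_i\to\cU_i$. We identify $\cV=\bigoplus_i\cV_i$ with the block diagonal operators $K=\operatorname{diag}(K_i)$. A strategy is \emph{affine} if
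\[
u^i_t=w^i(t)+\int_0^tK_i(t,s)\,dY^i_s,\qquad w^i\in\cU_i,\quad K_i\in\cV_i,
\]
and \emph{linear} if also $w^i=0$. For $K\in\cV$, define
\begin{equation}\label{closed}
\begin{gathered}
S=(I-C(K+\Sigma))^{-1},\qquad U=KS,\qquad V=(K+\Sigma)S,\\
Z_i=(\bR_i^{1/2}U,\ H_iV),\qquad \Delta_i=(\bR_i^{1/2},\ H_i),\qquad L_i=\Delta_i+Z_iC .
\end{gathered}
\end{equation}
By \eqref{nil}, these operators are polynomials in $(K,\varepsilon)$. The operators $S,U,V$ are causal, $U$ and $Z_i$ are HS, and
\begin{equation}\label{res}
S=I+CV=I+SC(K+\Sigma).
\end{equation}
If $u=w+K\dot Y$, where $w$ may be any adapted process with paths in $\cU$, then
\begin{equation}\label{outcome}
\dot Y=S(\dot\beta+c+Cw),\qquad z_i=Z_i(\dot\beta+c)+L_iw+(0,d_i).
\end{equation}
Thus $Z_i$ is the response of $z_i$ to the noise. The operator $L_i$ is its response to an additional control, including all the reactions that this control provokes.

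We next compute best responses. Fix $i$, and let a prime indicate that $K_i$ has been replaced by zero. Set
\begin{equation}\label{coef}
\Lambda=\pi_iL_i'^*L_i'\pi_i,\quad \Omega=\pi_iS'S'^*\pi_i,\quad
\Theta=\pi_iL_i'^*Z_i'S'^*\pi_i,\quad \Pi=\pi_iS'C\pi_i .
\end{equation}
Since $\pi_iU'=0$ and $S'$ is invertible,
\begin{equation}\label{coercive}
\Lambda\geq R_{ii}\ \text{ on }\cU_i,\qquad \Omega\geq\|I-C(K'+\Sigma)\|^{-2}\ \text{ on }\cN_i .
\end{equation}
For $\Psi\in\cV_i$ we have $\langle[\Lambda\Psi\Omega]_+,\Psi\rangle_2=\|\Lambda^{1/2}\Psi\Omega^{1/2}\|_2^2$. Hence the equation
\begin{equation}\label{WH}
[\Lambda\Psi\Omega]_+=-[\Theta]_+
\end{equation}
has a unique solution $\Psi\in\cV_i$. Since $\Pi$ is lagged, we may define
\begin{equation}\label{BR}
\cB_i(K,\varepsilon)=(I+\Psi\Pi)^{-1}\Psi,\qquad \cB=\operatorname{diag}(\cB_i).
\end{equation}
The map $\cB:\cV\times\mathbb R\to\cV$ is real analytic, being composed of polynomial maps and operator inversion. The change of variable between $K_i$ and $\Psi$ is the Youla parametrization \cite{Youla}.

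\begin{theorem}\label{char}
Assume (H1)--(H4). An affine profile $(w,K)$ is a Nash equilibrium of the operator game, with all strategies allowed as deviations, if and only if
\begin{equation}\label{fix}
K=\cB(K,\varepsilon)
\end{equation}
and
\begin{equation}\label{mean}
\cM w=-\sum_i\pi_iL_i^*\big(Z_ic+(0,d_i)\big),\qquad\text{where }\ \cM=\sum_i\pi_iL_i^*L_i .
\end{equation}
Moreover, every solution of \eqref{fix} satisfies
\begin{equation}\label{foc}
\langle Z_i,L_i\Phi S\rangle_2=0\qquad\text{for all }\Phi\in\cV_i\text{ and all }i.
\end{equation}
\end{theorem}

\begin{proof}
Fix the affine strategies of the teams $j\ne i$, and put $w'=(I-\pi_i)w$. Let $u^i$ be the control produced by any strategy of team $i$ with finite cost, so that $E\|u^i\|^2<\infty$. Apply \eqref{outcome} with $K'$ and $w'+u^i$. Writing $\dot\eta=\pi_iS'\dot\beta$, we obtain
\begin{equation}\label{dev}
\dot Y^i=\dot\eta+\pi_iS'(c+Cw')+\Pi u^i,\qquad z_i=Z_i'(\dot\beta+c)+L_i'(w'+u^i)+(0,d_i).
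\end{equation}
Since $\Pi$ is lagged, induction over intervals of length $h$ shows that $Y^i$ and $u^i$ are adapted to the completed filtration of the Gaussian process $\eta$.

Let $\bar u+X\dot\beta$, with $X$ an HS operator, be the orthogonal projection of $u^i$ onto the Wiener chaos of order at most one. If $\varphi\in\chi_t\cU_i$, then $\langle\varphi,u^i\rangle$ is measurable with respect to the Gaussian space
\[
\{\langle S'^*g,\dot\beta\rangle:\ g\in\chi_t\cN_i\}.
\]
This space is closed, and it is independent of its orthogonal complement in the first chaos. Therefore $X^*\varphi\in S'^*\chi_t\cN_i$. It follows that $\Psi=XS'^{-1}$ belongs to $\cV_i$, and that $X\dot\beta=\Psi\dot\eta$. Projecting $z_i$ in the same way gives
\begin{equation}\label{split}
2J^i\geq\|Z_i'+L_i'\Psi S'\|_2^2+\|Z_i'c+L_i'(w'+\bar u)+(0,d_i)\|^2,
\end{equation}
with equality when $u^i=\bar u+\Psi\dot\eta$.

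By \eqref{dev}, the affine strategies $(w^i,K_i)$ correspond bijectively to the controls $\bar u+\Psi\dot\eta$. Under this correspondence, $\Psi=(I-K_i\Pi)^{-1}K_i$ and $K_i=(I+\Psi\Pi)^{-1}\Psi$. So an affine strategy is a best response among all strategies exactly when it minimizes both terms in \eqref{split}. The first term has a unique minimizer, given by \eqref{WH}. This yields \eqref{fix}. The second term equals $\|Z_ic+L_iw+(0,d_i)\|^2$, and minimizing it over $w^i$ yields the $i$th component of \eqref{mean}.

If \eqref{fix} holds, then $K_i$ minimizes $\|Z_i\|_2^2$ with the other blocks fixed. The derivatives of $S$ and $Z_i$ in a direction $\Phi\in\cV_i$ are $SC\Phi S$ and $L_i\Phi S$. This proves \eqref{foc}.
\end{proof}

\section{Existence of solutions for the operator-valued best-response equations}
\qquad At $\varepsilon=0$, the operators in \eqref{coef} do not depend on $K$. Hence $\cB(\cdot,0)$ is a constant, which we denote by $K^0$. The following theorem solves \eqref{fix} for every $\varepsilon$. A subset of $\mathbb R$ is called \emph{locally finite} if it meets every bounded interval in a finite set.

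\begin{theorem}\label{abstract}
Assume (H1)--(H4).
\begin{itemize}
\item[(i)] Equation \eqref{fix} has a solution for every $\varepsilon\in\mathbb R$. The solution is unique when $|\varepsilon|$ is small.
\item[(ii)] The operator $\cM$ is Fredholm of index zero for every $(K,\varepsilon)$.
\item[(iii)] Suppose that $\cM$ is invertible at $\varepsilon=0$. Then there is a locally finite set $\mathcal S\subset\mathbb R$, not containing $0$, such that for each $\varepsilon\notin\mathcal S$ equation \eqref{fix} has a solution for which $\cM$ is invertible.
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first is the central estimate of the paper.

\begin{lemma}\label{apriori}
For every $\bar\varepsilon>0$, the solutions of \eqref{fix} with $|\varepsilon|\leq\bar\varepsilon$ form a bounded subset of $\cV$.
\end{lemma}

\begin{proof}
Let $K$ be such a solution. We write $\kappa$ for constants that depend only on $\bar\varepsilon$, $T$ and the data in (H1)--(H4).

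\emph{Step 1: the response to a team's own noise.} By \eqref{res},
\[
U=K+UC(K+\Sigma),\qquad V=(K+\Sigma)+VC(K+\Sigma).
\]
Consequently,
\begin{equation}\label{imitate}
L_i(K+\Sigma)=Z_i+(\bR_i^{1/2}\Sigma,\ 0).
\end{equation}
In words, the additional control $(K+\Sigma)a$ has the same consequences as a shift $a$ of the noise, apart from the direct effort $\Sigma a$.

Fix $t\geq0$ and $i$. Let $p=\pi_i(\chi_{t+h}-\chi_t)$ on $\cN$, and put
\[
X=Z_ip,\qquad N=(\bR_i^{1/2}\Sigma p,\ 0).
\]
Since $C$ is lagged and $V$ is causal, $pS=p+pCV\chi_t$. Hence
\begin{equation}\label{past}
Z_iS^*p=X+P,\qquad P=Z_i\chi_t(V\chi_t)^*C^*p,\qquad \|P\|_2\leq\|Z_i\chi_t\|\,\|V\chi_t\|\,\|C\|_2 .
\end{equation}

Let $\Xi=p\,\Xi\,p$ be a causal HS operator on $\cN$. Then $\Phi=(K+\Sigma)\Xi$ belongs to $\cV_i$. By \eqref{foc}, \eqref{imitate} and \eqref{past},
\[
0=\langle Z_i,(X+N)\,\Xi\,pS\rangle_2=\langle(X+N)^*(X+P),\Xi\rangle_2 .
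\]
As $\Xi$ is arbitrary, $[(X+N)^*(X+P)]_+=0$. The operator $N^*X=R_{ii}\,p\Sigma^*Up$ is already causal, so
\[
[X^*X]_+=-N^*X-[(X+N)^*P]_+ .
\]
We now apply \eqref{tri} to $X^*X$. We estimate $N^*X$ in operator norm and the last term in HS norm, to get
\[
\|X\|^2\leq2\|N\|\,\|X\|+2\big(\|X\|+\|N\|\big)\|P\|_2 .
\]
This quadratic inequality implies
\begin{equation}\label{step}
\|Z_ip\|\leq3\|N\|+2\|P\|_2 .
\end{equation}

\emph{Step 2: induction on the date of the noise.} Put $b(t)=\|U\chi_t\|$. This measures the response of all controls, on the whole of $[0,T]$, to the noise before time $t$. From $V=U+\Sigma S$ and \eqref{res} we get $V=(I-\Sigma C)^{-1}(U+\Sigma)$. By \eqref{nil},
\begin{equation}\label{compare}
\|V\chi_t\|+\|Z_i\chi_t\|\leq\kappa(1+b(t)).
\end{equation}
On the other hand, (H4) gives $\|Up\|\leq(\min_jR_{ij})^{-1/2}\|Z_ip\|$. Combining this with \eqref{past}--\eqref{compare} and summing over $i$, we find
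\[
b(t+h)\leq b(t)+\kappa(1+b(t))^2,\qquad b(0)=0 .
\]
After $\ell$ steps we obtain a bound on $\|U\|$. Then $\|V\|$, $\|Z_i\|$ and $\|S\|$ are bounded as well.

\emph{Step 3: the Hilbert--Schmidt norm.} Take $\Phi=K_i$ in \eqref{foc}, so that $\Phi S=\pi_iU=:U_i$. This gives
\[
R_{ii}\|U_i\|_2^2+\langle H_iV,H_iU_i\rangle_2+\langle C^*Z_i^*Z_i,U_i\rangle_2=0 .
\]
Insert $H_iV=H_iU_i+H_i(I-\pi_i)U+H_i\Sigma S$, and drop the nonnegative term $\|H_iU_i\|_2^2$. Then
\[
R_{ii}\|U_i\|_2\leq\|H_i\|\big(\|H_i(I-\pi_i)\|_2\|U\|+\|H_i\Sigma\|_2\|S\|\big)+\|C\|_2\|Z_i\|^2 .
\]
The right side is bounded by Step 2. Finally, $K=U(I+CV)^{-1}$ and $CV$ is lagged, so \eqref{nil} bounds $\|K\|_2$.
\end{proof}

\begin{lemma}\label{compact}
The map $\cB$ sends bounded subsets of $\cV\times\mathbb R$ to precompact subsets of $\cV$.
\end{lemma}

\begin{proof}
Let $(K,\varepsilon)$ range over a bounded set, and fix $i$. All primed operators are then uniformly bounded. We use the following fact, which is immediate from finite rank approximation. If $T_1,T_2$ are fixed HS operators and $X$ is bounded in operator norm, then $T_1XT_2$ ranges over a precompact set in HS norm.

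Say that a family is \emph{of left type} if it is a finite sum of terms $T_1X$, with $T_1$ fixed and HS and $X$ uniformly bounded. Since $\pi_iU'=0$, the families
\[
\pi_i\Delta_i^*Z_i'=\pi_iH_i^*\big(H_i(I-\pi_i)U'+H_i\Sigma S'\big),\qquad
\pi_iL_i'^*Z_i'=\pi_i\Delta_i^*Z_i'+\pi_iC^*Z_i'^*Z_i'
\]
are of left type. Since $K'\pi_i=0$, we also have
\[
V'\pi_i=\Sigma\pi_i+V'C\Sigma\pi_i,\qquad Z_i'\pi_i=(0,H_i\Sigma\pi_i)+Z_i'C\Sigma\pi_i .
\]
In particular, $CV'\pi_i$ ranges over a precompact set. Expanding \eqref{coef} gives
\begin{align*}
\Lambda&=\pi_i\Delta_i^*\Delta_i\pi_i+(\pi_iL_i'^*Z_i')C\pi_i+\big((\pi_i\Delta_i^*Z_i')C\pi_i\big)^*,\\
\Omega&=\pi_i+\pi_iCV'\pi_i+(\pi_iCV'\pi_i)^*+\pi_iCV'V'^*C^*\pi_i,\\
\Theta&=\pi_i(\Delta_i^*+C^*Z_i'^*)(0,H_i\Sigma\pi_i)+(\pi_iL_i'^*Z_i')(C\Sigma+V'^*C^*)\pi_i,\\
\Pi&=\pi_iC\pi_i+\pi_iCV'C\pi_i .
\end{align*}
Thus $\Lambda,\Omega,\Pi$ range over precompact sets in operator norm, and $\Theta$ does so in HS norm. The lower bounds \eqref{coercive} are uniform. Hence \eqref{WH} and \eqref{BR} define $\cB_i$ as a continuous function on the closure of the set of quadruples $(\Lambda,\Omega,\Theta,\Pi)$, and this closure is compact.
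\end{proof}

For part (iii) we use the analytic global bifurcation theorem of Dancer, Buffoni and Toland \cite[Theorem 9.1.1]{BT}, in the following form.

\begin{theorem}[\cite{BT}]\label{BT}
Let $\mathcal Y$ be a real Banach space, and let $F:\mathbb R\times\mathcal Y\to\mathcal Y$ be real analytic with $F(\lambda,0)=0$ for all $\lambda$. Assume that $\partial_xF$ is Fredholm of index zero at every zero of $F$, and that closed bounded sets of zeros are compact. Assume also that $\ker\partial_xF(0,0)$ is spanned by one vector $x_0$, that $\partial_\lambda\partial_xF(0,0)x_0\notin\operatorname{Ran}\partial_xF(0,0)$, and that $\lambda$ is not constant on the local branch bifurcating from $(0,0)$.

Then each half of this branch extends to a continuous curve of zeros, indexed by $s\geq0$ and starting at $(0,0)$, which has a local analytic reparametrization at every point. The curve either tends to infinity in norm or is periodic. If two distinct values of $s$ give the same point, and $\partial_xF$ is invertible there, then the curve is periodic and the two values differ by a multiple of its period.
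\end{theorem}

\begin{proof}[Proof of Theorem \ref{abstract}]
(i) Fix $\bar\varepsilon$, and take an open ball in $\cV$ containing all the solutions in Lemma \ref{apriori}. By Lemma \ref{compact} and homotopy invariance \cite[Section 8]{Deimling}, the Leray--Schauder degree of $I-\cB(\cdot,\varepsilon)$ on this ball is constant for $|\varepsilon|\le\bar\varepsilon$. It equals one at $\varepsilon=0$, because $\cB(\cdot,0)=K^0$. This proves existence.

By the same two lemmas, all solutions converge to $K^0$ as $\varepsilon\to0$. Since $\partial_K\cB(K^0,0)=0$, the implicit function theorem gives uniqueness for small $|\varepsilon|$. For such $\varepsilon$, the operator $I-\partial_K\cB$ is invertible at the solution.

(ii) By (H2) and (H3), $\cM$ differs by a compact operator from $\sum_i(R_{ii}\pi_i+\pi_iH_i^*H_i\pi_i)$, which is invertible.

(iii) Take $\mathcal Y=\cV\times\mathbb R$ and $x=(K-K^0,\varepsilon)$, and define
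\[
F(\lambda,x)=\big(K-\cB(K,\varepsilon),\ \varepsilon(\lambda-\varepsilon)\big).
\]
The derivative of a compact map is compact, so Lemma \ref{compact} gives the Fredholm and compactness hypotheses of Theorem \ref{BT}. The kernel of $\partial_xF(0,0)$ is spanned by $x_0=(\partial_\varepsilon\cB(K^0,0),1)$, and its range is $\cV\times\{0\}$. Also $\partial_\lambda\partial_xF(0,0)x_0=(0,1)$. The local branch consists of the solutions with small $\varepsilon$, with $\lambda=\varepsilon$. Let $(\lambda(s),K(s),\varepsilon(s))$ be the curve extending its half with $\varepsilon>0$.

We claim that $\varepsilon(s)>0$ for all $s>0$. Otherwise, let $s_*$ be its first positive zero. Every sufficiently small positive value is then taken at two points $0<s_1<s_2<s_*$. By (i), the curve passes through the same point at $s_1$ and $s_2$. At that point $\partial_xF$ is triangular, with the invertible diagonal entries $I-\partial_K\cB$ and $-\varepsilon$. So the curve is periodic, with period less than $s_*$. This contradicts the choice of $s_*$.

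It follows that $\lambda(s)=\varepsilon(s)$ and that the curve is not periodic. It therefore tends to infinity, and Lemma \ref{apriori} forces $\varepsilon(s)\to+\infty$.

Near each point of the curve, $\cM$ is an analytic family of Fredholm operators of index zero. By a Schur complement reduction, it fails to be invertible exactly at the zeros of an analytic determinant. Locally, these zeros are either isolated or fill a whole neighborhood. Since $\cM$ is invertible near $s=0$ and $[0,\infty)$ is connected, they have no accumulation point. As $\varepsilon(s)\to\infty$, their image under $s\mapsto\varepsilon(s)$ is locally finite. Every other positive $\varepsilon$ is attained at a point where $\cM$ is invertible. The other half of the branch handles $\varepsilon<0$.
\end{proof}

We now return to the graphon teams.

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $T$, the graphons and the remaining coefficients in \eqref{state}--\eqref{cost} be arbitrary, subject to $B_i\sigma_i\neq0$ and $\bar Q_i,\bar Q_{if}\ge0$.
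\begin{itemize}
\item[(i)] For every $\varepsilon\in\mathbb R$, Problem \ref{prob} with $\xi=0$ has a solution in linear strategies. It has an affine solution for every $\xi$ in a closed subspace of $\cH^n$ of finite codimension.
\item[(ii)] There is a locally finite set $\mathcal S\subset\mathbb R$, independent of $\xi$, such that for $\varepsilon\notin\mathcal S$ Problem \ref{prob} has an affine solution for every $\xi\in\cH^n$.
\item[(iii)] If $|\varepsilon|$ is sufficiently small, there is exactly one affine solution for each $\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $K$ solve \eqref{fix}. The right side of \eqref{mean} is a bounded linear function of $\xi$, and the range of $\cM$ is closed and of finite codimension. For $\xi=0$ we may take $w=0$. So (i) follows from Theorems \ref{char} and \ref{abstract}.

In \eqref{ident} we have $H_i=H_i\pi_i$. Hence at $\varepsilon=0$ the operator $\cM=\sum_i(R_{ii}\pi_i+H_i^*H_i)$ is invertible. Parts (ii) and (iii) now follow from the same two theorems.
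\end{proof}

Theorem \ref{abstract} also covers a classical kind of game, in which the players interact through their costs and watch each other through noisy sensors. Here only the measurements are delayed.

\begin{corollary}
Let player $i$ have the finite-dimensional state
\[
dx^i_t=\mathsf A_ix^i_t\,dt+\mathsf B_i(u^i_t\,dt+\Sigma_i\,db^i_t),\qquad x^i_0=0,
\]
with $\mathsf B_i\Sigma_i$ injective, and write $x=(x^1,\dots,x^n)$, with $x_t=0$ for $t<0$. Suppose that player $i$ knows its own past states and controls, and observes
\[
d\zeta^i_t=\mathsf C_ix_{t-h}\,dt+d\tilde b^i_t,
\]
where $h>0$ and all $b^i,\tilde b^i$ are independent standard Brownian motions. Let its cost be
\[
E\int_0^T\Big\{x_t^\top\mathsf Q_ix_t+\sum_jR_{ij}|u^j_t|^2\Big\}dt+E\,x_T^\top\mathsf G_ix_T,
\]
with $\mathsf Q_i,\mathsf G_i\geq0$ and all $R_{ij}>0$. Then a Nash equilibrium in linear strategies exists for every $T$ and all such matrices.
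\end{corollary}

\begin{proof}
The information of player $i$ is generated by $Y^i=(b^i,\zeta^i)$. Take $\beta^i=(b^i,\tilde b^i)$, and extend $\Sigma_i$ by zero on the second component. This gives \eqref{game} with $c=0$ and $d_i=0$. In finite dimensions the operators $C$ and $H_i$ are HS. Apply Theorems \ref{char} and \ref{abstract}(i) with $w=0$.
\end{proof}

\section{An example}
\qquad The next example shows that Theorem \ref{main} depends on the information structure, and that the set $\mathcal S$ cannot be omitted. Take $n=2$, $h=1$, $T=2$ and
\[
A_i=D_i=\bar Q_i=0,\qquad B_i=\sigma_i=F_{12}=F_{21}=R_{ii}=\bar Q_{if}=1,\qquad R_{12}=R_{21}=\rho .
\]
Let $W^i=\beta^i\one$ with real Brownian motions $\beta^i$, and let the $\xi^i$ be multiples of $\one$. Assumptions (A1)--(A3) hold for every $\rho>0$.

\begin{proposition}
\begin{itemize}
\item[(i)] Consider the open-loop game in which each team chooses a square integrable process adapted to $(W^1,W^2)$, the process of the other team being held fixed. For $\varepsilon\geq6$ this game has no Nash equilibrium, even if $\xi=0$.
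\item[(ii)] For every sufficiently small $\rho>0$ there is $\varepsilon\in(5,7)$ such that Problem \ref{prob} has no affine solution when $\xi^1\neq\xi^2$.
\end{itemize}
\end{proposition}

\begin{proof}
A best response has no component orthogonal to $\one$, so we treat all states and controls as scalars. Put $m=x^1-x^2$ and $a(t)=1-\varepsilon(1-t)_+$. Solving \eqref{state} gives
\begin{equation}\label{mT}
m_T=a(0)m_0+\int_0^2a(t)\big\{(u^1_t-u^2_t)\,dt+d\beta^1_t-d\beta^2_t\big\}.
\end{equation}

(i) A change in $u^i$ cannot return to $x^i$ through the other team before time $T$. An open-loop equilibrium therefore satisfies $u^i_t=-E[x^i_T\,|\,\mathcal F^W_t]$. Let $\theta$ be the integrand of $d\beta^1$ in the martingale representation of $m_T$. By \eqref{mT} and the stochastic Fubini theorem,
\[
q(s)\theta_s=a(s)=-q'(s),\qquad\text{where }q(s)=1+\int_s^2a(t)\,dt .
\]
We have $q(2)=1$ and $q(0)=3-\varepsilon/2\leq0$. So $\log q$ is unbounded to the right of the last zero of $q$, and $q'/q$ is not integrable there. This contradicts the square integrability of $\theta$.

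(ii) Let $\varepsilon\in[5,7]$ and $\rho\in[0,1]$. The definition of $\cB$, Theorem \ref{char} and Lemma \ref{compact} remain valid at $\rho=0$, with $\rho$ as an extra parameter. So do Steps 1 and 3 of Lemma \ref{apriori}.

We first bound the solutions of \eqref{fix} uniformly in $\rho$. The operator $\chi_1U=\chi_1K$ is block diagonal, so \eqref{step} with $t=0$ gives $\|\chi_1U\|\le3$. Hence $S=I+C\chi_1(U+\Sigma)$ is bounded. Put $\tilde U=(I-\chi_1)\pi_iU$. Since $C\tilde U=0$, equation \eqref{foc} with $\Phi=(I-\chi_1)K_i$ reads
\[
\|\tilde U\|_2^2+\|H_i\tilde U\|_2^2=-\langle H_i(\chi_1U+\Sigma S),H_i\tilde U\rangle_2 .
\]
As $H_i$ has rank one, this bounds $\tilde U$. Thus $\|U\|$ is bounded, and Step 3 bounds $\|K\|_2$.

At $\rho=0$, the best response $\cB_i$ depends on $K$ only through $\chi_1K$. Moreover, $\chi_1\cB_i$ does not depend on $K$ at all. Indeed, take $\xi=0$ and a linear opponent. Its contribution to $x^i_T$ is centered and independent of the information of team $i$ up to time $1$, so $u^i_t=-x^i_t/(3-t)$ for $t\le1$. Hence $\cB\circ\cB$ is constant in $K$. There is therefore a unique fixed point, and $(\partial_K\cB)^2=0$ at that point.

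By compactness and the implicit function theorem, \eqref{fix} has a unique solution for small $\rho$ and all $\varepsilon\in[5,7]$. This solution is continuous in $(\rho,\varepsilon)$ and, being unique, symmetric in the two teams.

Rewrite \eqref{mean} in the equivalent unknown $Eu=(I+UC)w+Uc$. At $\rho=0$ it says that $Eu^i_t=-Ex^i_T$. Subtract the equations of the two teams, and put $\bar u=Eu^1-Eu^2$. By symmetry and \eqref{mT}, we obtain an equation in $L^2(0,2)$ of the form
\[
\mathcal I\bar u+\langle a,\bar u\rangle1=m_0g .
\]
Here the operator $\mathcal I$ and the function $g$ are continuous in $(\rho,\varepsilon)$, and at $\rho=0$ they equal $I$ and the constant $-a(0)$. For small $\rho$, any solution satisfies
\[
\big(1+\langle a,\mathcal I^{-1}1\rangle\big)\langle a,\bar u\rangle=m_0\langle a,\mathcal I^{-1}g\rangle .
\]
At $\rho=0$, the first factor on the left is $3-\varepsilon/2$, which changes sign on $[5,7]$. The coefficient of $m_0$ is $(\varepsilon-1)(2-\varepsilon/2)$, which has no zero there. Both properties persist for small $\rho$. At a zero of the first factor, the equation has no solution unless $m_0=0$.
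\end{proof}

\begin{remark}
The controls in part (i) are the admissible controls of \cite{XGH}. For $\varepsilon\ge6$, $\rho>0$ and $\xi=0$, the open-loop game with this common information has no equilibrium. The same game under private information has one, by Theorem \ref{main}(i).
\end{remark}

\section{Conclusions and future work}
\qquad Under (A1)--(A3), graphon teams that observe only their own populations have an exact Nash equilibrium on every horizon. This holds for every coupling strength when the initial states vanish, and for all but a locally finite set of coupling strengths in general.

The bound in Lemma \ref{apriori} deteriorates as $h\to0$ and as the cross weights tend to zero. We make no general existence claim for instantaneous interaction or for zero cross weights. It would be of interest to decide whether equilibria can escape to infinity in either limit. Uniqueness for large coupling, and the existence of non-affine equilibria at the exceptional values of $\varepsilon$, are also left open.

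\end{document}
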